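# Unobserved Networks, Recoverable Spillovers: Near-Minimax Rates for Nonnegative Linear Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Researchers who suspect interference often have one cross-section, some covariates, and no network. We determine how well the average spillover can then be estimated. Treatments are independent, errors are sub-Gaussian and may be correlated, and spillovers are linear and nonnegative, with bounded row and column sums. The researcher specifies any class of interference patterns that is closed under weakening links. When the treatment and outcome means and the treatment variances are known, one quantity, which we call the cover width of the class, gives the minimax error up to a factor of $\log n$. A scan over products of residuals attains the upper bound. At the lower bound, no test can tell whether there is any interference. We also bound the additional error from learning the means and variances. Finally, let proximity be an unknown $s$-smooth map from $d$ uniformly distributed covariates to $r<d$ dimensions. For uncrowded neighborhoods of polynomially shrinking radius, we find the exact error exponent, which is positive if and only if $s>d/r$.

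**Key Words:** interference, spillover effects, unobserved networks, minimax estimation, machine learning

## 1 Introduction

Estimating a spillover usually starts with a decision about who can affect whom. Ratkovic (2020) proposed leaving that decision to the data. His method searches over transformations of the covariates for a measure of proximity, a bandwidth, and a variable that passes between nearby observations. He uses the result as a control, and his theory assumes that it has been learned accurately. This leaves a prior question open. When does a single cross-section contain enough information to learn about interference?

The question matters most for the spillover itself. The direct effect of a treatment can often be estimated without the network (Sävje, Aronow and Hudgens, 2021). A policy that raises everyone's treatment, however, also works through the links that were not observed.

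We answer the question for nonnegative linear spillovers, and make two contributions. First, we give one formula that determines the minimax error, up to $\log n$, for every class of patterns closed under weakening links. The class need not be convex, sparse, smooth or symmetric. The formula assumes that the covariate adjustments are known, and we bound the cost of learning them separately. Second, we solve a nonparametric version of Ratkovic's problem, in which proximity is an unknown smooth function of the covariates.

The estimator is simple in outline. A *cover* is a list of generous guesses about which pairs might interact. For each guess, we add up the products of one observation's outcome residual and the other's treatment residual, and we report the largest sum. Spillovers are nonnegative, so no guess overstates the total in expectation. Larger guesses miss less, while shorter lists and smaller guesses pick up less noise.

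The main work is to show that no method does much better than the best such scan. We prove that a class with no good cover supports a distribution of patterns that cannot be detected. Tests for interference could use cycles, eigenvalues, or any other feature of the data, and the argument rules out all of them together.

Section 2 sets out the model and Section 3 reviews earlier work. Section 4 gives the method and the main theorem, and Section 5 applies them. Proofs are in the appendices.

## 2 Preliminaries

We observe a treatment $t_i$, an outcome $y_i$ and covariates $x_i$ for $i=1,\dots,n$, with $n\ge2$. We condition on all covariates throughout.

For matrices, $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$. We write $\|A\|$ for the Frobenius norm, $\|A\|_{\rm op}$ for the operator norm, and $|A|_1=\sum_{ij}|A_{ij}|$. Inequalities, minima and maxima of matrices are entrywise. For vectors, $|a|$ is the Euclidean norm. Positive constants $c,C$ may change between lines. They depend only on the constant $K$ below and, in Theorem 2, on its fixed parameters.

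### 2.1 The Average Partial Spillover

The treatment and outcome models are
$$t_i=g_i+u_i,\qquad y_i=f_i+\theta_it_i+\sum_{j\ne i}W_{ij}t_j+e_i. \tag{1}$$
Write $v_i=\operatorname{Var}(t_i)$ and $\ell_i=E(y_i)$. Each of $g_i,v_i,f_i,\theta_i,W_{ij}$ may depend on every observation's covariates. Direct effects may therefore be heterogeneous and the treatment heteroskedastic.

**Assumption 1 (Errors).** For a constant $K\ge1$:

1. The $u_i$ are independent, $E\exp(au_i)\le \exp(Ka^2/2)$ for all real $a$, and $v_i\ge1/K$.
2. $E\{\exp(a^\top e)\mid t\}\le\exp(K|a|^2/2)$ for all $a\in\mathbb R^n$.
3. $|\theta_i|\le K$.

These conditions imply $E(u)=0$ and $E(e\mid t)=0$. Hence $W_{ij}=\operatorname{Cov}(y_i,t_j)/\operatorname{Var}(t_j)$, the partial effect of $j$'s treatment on $i$'s outcome. Our target is the *average partial spillover*
$$\lambda=\frac1n\sum_{i\neq j}W_{ij}.$$

### 2.2 A Causal View

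Suppose that (1) also describes mean potential outcomes, as it does under ignorability. Raising every treatment by one unit then changes the mean outcome by $n^{-1}\sum_i\theta_i+\lambda$. The first term is the average partial effect of Ratkovic (2020). The second is the average indirect effect of Hu, Li and Wager (2022).

### 2.3 Classes of Interference Patterns

Let $\mathcal D$ be the set of nonnegative $n\times n$ matrices with zero diagonal whose row and column sums are at most one. Every $W\in\mathcal D$ has $\|W\|_{\rm op}\le1$.

**Assumption 2 (Interference).** $W$ belongs to a known compact set $\mathcal W\subset\mathcal D$. If $W\in\mathcal W$ and $0\le W'\le W$, then $W'\in\mathcal W$.

Any family of candidate networks gives such a class: take all matrices in $\mathcal D$ supported on one of its members. Any family of proximity kernels also gives one, after choosing the units of $y$ and including the smaller matrices.

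**Assumption 3 (Adjustment).** The vectors $g,v,\ell$ are known.

Assumption 3 isolates the cost of not knowing the network, and Section 4.4 relaxes it. The vector $\ell$ is the mean outcome under the actual assignment mechanism. Since $f$ is unknown, $\ell$ does not reveal $\lambda$.

The *minimax error* is
$$R(\mathcal W)=\inf_{\hat\lambda}\ \sup\ \{E(\hat\lambda-\lambda)^2\}^{1/2},$$
where the supremum is over all models satisfying Assumptions 1–3.

## 3 Obstacles to Learning Interference and Existing Work

### 3.1 The Missing Network

With an observed random network of degree $m$, Li and Wager (2022) estimate the indirect effect at rate $\sqrt{m/n}$. Belloni, Fang and Volfovsky (2022) learn how far interference travels along an observed network. The recent minimax theories of Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) relate the risk in network experiments to the interference structure.

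Methods that dispense with the network draw on other information. They use panel data (de Paula, Rasul and Souza, 2025), many independent groups (Lewbel, Qu and Tang, 2023), untreated baselines (Yu et al., 2022), or restrictions on error variances (Graham, 2008). We use none of these.

### 3.2 The Search over Patterns

The closest mathematical work concerns a positive signal on an unknown member of a family of sets, observed in independent Gaussian noise (Arias-Castro et al., 2008; Addario-Berry et al., 2010). That literature gives scan and sum tests, and lower bounds through the overlap of two random sets. The bounds are then matched family by family. Our estimator is a scan in this tradition, and our lower bound starts from the same second moment. What is new, to our knowledge, is a matching of the two bounds for every class at once.

### 3.3 The Single Cross-Section

There are about $n^2$ possible links but only $2n$ observed numbers. The matrix of residual products has rank one, so its entries cannot be treated as independent measurements of the links. For the upper bound, dense parts of a cover must be trimmed. For the lower bound, we must control every cycle formed by two candidate networks, in addition to the links they share.

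## 4 The Proposed Method

### 4.1 An Overview of the Theory and Estimation Strategy

For $i\neq j$, define
$$Z_{ij}=(y_i-\ell_i)(t_j-g_j)/v_j,$$
so that $E(Z_{ij})=W_{ij}$. A *cover* is a set $\mathcal A$ of zero-diagonal matrices with entries in $[0,1]$ that contains the zero matrix. For $A\in\mathcal A$, the statistic $\langle A,Z\rangle$ has mean $n\lambda-\langle 1-A,W\rangle$.

Let $\Gamma$ have independent standard normal entries off the diagonal. The *cover width* of $\mathcal W$ is
$$\omega(\mathcal W)=\inf_{\mathcal A}\Big\{E\sup_{A\in\mathcal A}\langle A,\Gamma\rangle+\sup_{W\in\mathcal W}\inf_{A\in\mathcal A}\langle1-A,W\rangle\Big\}. \tag{2}$$
The first term is the Gaussian width of the cover, which measures how much spillover the scan would find in pure noise. The second is the spillover that the cover misses.

### 4.2 Constructing the Estimate

Take a finite cover $\mathcal A$. A *chain* is a sequence of maps $\pi_k:\mathcal A\to\mathcal A$ such that $\pi_0=0$, $\pi_k$ takes at most $2^{2^k}$ values, and $\pi_k$ is the identity for large $k$. Its *cost* is
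$$\gamma=\max_{A\in\mathcal A}\sum_{k\ge1}2^{k/2}\|\pi_k(A)-\pi_{k-1}(A)\|+\max_{W\in\mathcal W}\min_{A\in\mathcal A}\langle1-A,W\rangle.$$
The estimate is built in three steps, of which only the last uses the data.

1. **Layer.** For each $A$, set $U_k=\max\{\pi_0(A),\dots,\pi_k(A)\}$ and $H_k=U_k-U_{k-1}$.
2. **Trim.** Set $\rho_k=2^{-k/2}\|H_k\|$. Let $P_k$ be the Frobenius projection of $H_k$ onto $\rho_k\mathcal D$, and let $\widehat A=\sum_{k\ge1}P_k$.
3. **Scan.** Report $\hat\lambda=n^{-1}\max_{A\in\mathcal A}\langle\widehat A,Z\rangle$.

### 4.3 Formal Statement of Results

**Theorem 1.** *Suppose Assumptions 1–3 hold, and write $\omega=\omega(\mathcal W)$.*

*(a) For every chain and every $x\ge1$, $|\hat\lambda-\lambda|\le Cx\gamma/n$ with probability at least $1-e^{-x}$. There is a chain with $\gamma\le C\omega$.*

*(b) There is a mixture of models with $W\in\mathcal W$, all having $\lambda=c\,\omega/(n\log n)$, whose data law is within total variation distance $0.1$ of a model with $W=0$. The treatments in these models can be taken to be standard normal, or fair $\pm1$ coin flips.*

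*Consequently,*
$$\frac{c\,\omega(\mathcal W)}{n\log n}\ \le\ R(\mathcal W)\ \le\ \frac{C\,\omega(\mathcal W)}{n}.$$
*The constants depend on neither $n$ nor $\mathcal W$.*

Proof: See Appendices A and B.

Part (a) gives a finite-sample confidence interval of length $O(\omega/n)$. By part (b), every 95% interval that is valid over the class has length at least $c\omega/(n\log n)$, with probability at least $0.8$, at a model with no interference. Part (b) also shows that detecting interference is as hard as estimating its average size, up to the logarithm.

### 4.4 Learning the Controls

Now replace $(\ell,g,v)$ in $Z$ by estimates. Let $D\ge1$ bound the number of nonzero entries in each row and column of each $\widehat A$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and let $x\ge1$.*

*(a) Let $n\varepsilon^2\ge1$. Suppose $(\hat\ell,\hat g,\hat v)$ is selected, by any rule using the same data, from a fixed list of at most $\exp(n\varepsilon^2)$ candidates whose variances lie in $[1/K,K]$. Outside an event of probability $e^{-x}$, whenever all three root mean squared errors are at most $\varepsilon$,*
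$$|\hat\lambda-\lambda|\le Cx\big(\gamma/n+D\varepsilon^2\big)+Cn^{-1/2}|\hat v-v|.$$

*(b) Suppose $g$ and $v$ are known, as in an experiment, and $|\ell_i|\le K$. With $\hat\ell=0$, we have $|\hat\lambda-\lambda|\le Cx\sqrt D\,\gamma/n$ with probability at least $1-e^{-x}$.*

Proof: See Appendix A.

With bounded $D$ and known treatment variances, the familiar rate $\varepsilon=n^{-1/4}$ adds only $O(n^{-1/2})$. In an experiment with bounded $D$, no outcome model is needed.

### 4.5 Scope Conditions and Discussion of Assumptions

The spillovers must share a sign. Negative spillovers are handled by replacing $y$ with $-y$, but mixed signs are outside the theorem. The upper bound uses linearity only through Lemma 1.

The model allows correlated outcome errors, and the lower bound uses this freedom. Its Gaussian errors have a covariance matrix within $O(1/\log^2n)$ of the identity in operator norm. A researcher who knows that errors are independent can also learn from correlations among outcomes. We claim no lower bound for that smaller model.

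One guarantee survives a misspecified class. The proof of Theorem 1(a) shows that $\hat\lambda-Cx\gamma/n$ is a valid lower confidence bound for every $W\in\mathcal D$.

The results concern statistical limits. Finding the best cover and scanning it may be computationally hard.

## 5 Applications

### 5.1 A Dictionary of Proximity Measures

Suppose that the true links lie in one of $N$ networks, each with in- and out-degrees at most $m$. These could be the neighborhoods generated by $N$ choices of proximity variable and bandwidth. Use their adjacency matrices as the cover. Set $\pi_k=0$ until $2^{2^k}>N$, and let $\pi_k$ be the identity from then on. This gives $D\le m$ and
$$R(\mathcal W)\le C\sqrt{m\log(N+1)/n}.$$
The estimate is consistent whenever $m\log(N+1)=o(n)$.

The weights inside each neighborhood are unrestricted. For instance, each observation might respond to one unknown member of its group, with different observations responding to different members. The class then contains exponentially many networks, yet one matrix covers them all. Estimating $\lambda$ does not require recovering the links.

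### 5.2 An Unknown Smooth Proximity

Let $x_i\in[0,1]^d$ and $1\le r<d$. For a bandwidth $h$, put $m=nh^r$. Call a map $\phi:[0,1]^d\to\mathbb R^r$ *admissible* if its Hölder norm of order $s$ is at most $L$ and every sup-norm ball of radius $h$ contains at most $Lm$ of the points $\phi(x_i)$.

Let $\mathcal W_{s,h}$ consist of those $W\in\mathcal D$ for which some admissible $\phi$ satisfies
$$W_{ij}>0\ \Longrightarrow\ \|\phi(x_i)-\phi(x_j)\|_\infty\le h.$$
Observations with very different covariates may be neighbors under $\phi$. The class thus includes what Ratkovic calls heterophily.

**Theorem 2.** *Fix $s>0$, $d>r\ge1$, $b>0$ and a sufficiently large $L$. Let the $x_i$ be independent and uniform. Suppose $h\le n^{-b}$ and $m/\log n\to\infty$. Under Assumptions 1–3,*
$$R(\mathcal W_{s,h})=\Big(\frac mn\Big)^{\frac12\left(1-\frac{d}{rs}\right)_++o_P(1)},$$
*where $o_P(1)$ refers to the draw of the covariates.*

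Proof: See Appendix C.

With $\phi$ known, the error is at most $C\sqrt{m/n}$. Learning $\phi$ removes a fraction $d/(rs)$ of that exponent. When $s\le d/r$, no polynomial rate remains, even in a randomized experiment. A scalar proximity built from five covariates therefore needs smoothness greater than five. This supports restricting the search to simple proximity measures, as Ratkovic's implementation does.

## 6 Conclusion

A single cross-section can identify an average spillover without an observed network. For nonnegative linear interference with known adjustments, the attainable accuracy depends on how cheaply the candidate patterns can be covered, and a scan over pairs of residuals is within a logarithm of optimal for every class. It remains open whether the logarithm can be removed, and what replaces the cover width when spillovers have mixed signs.

## A Proof of the Upper Bounds

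The case $\mathcal W=\{0\}$ is trivial. Otherwise $\omega>0$, because the Gaussian width of a cover is at least $\|A\|/\sqrt{2\pi}$ for each of its members.

Write $\Theta=\operatorname{diag}(\theta_i)$, $V=\operatorname{diag}(v_i)$ and $\tilde y=y-\ell=(\Theta+W)u+e$.

### A.1 Concentration

**Lemma 1.** *For a fixed zero-diagonal matrix $A$ and $x\ge1$, with probability at least $1-e^{-x}$,*
$$|\langle A,Z-W\rangle|\le C(\sqrt x\|A\|+x\|A\|_{\rm op}).$$

*Proof.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For any fixed matrix $G$, each of the bounds
$$|u^\top Gu-Eu^\top Gu|\le C(\sqrt x\|G\|+x\|G\|_{\rm op}),\qquad |Gu|\le C(\|G\|+\sqrt x\|G\|_{\rm op})$$
fails with probability at most $2e^{-x}$. Now
$$\langle A,Z\rangle=u^\top(\Theta+W)^\top AV^{-1}u+e^\top AV^{-1}u.$$
The first term has mean $\langle A,W\rangle$. Since $\|\Theta+W\|_{\rm op}\le K+1$, the first bound controls its deviation. Given $t$, the second term is at most $C\sqrt x\,|AV^{-1}u|$ in absolute value, except with probability $2e^{-x}$. Apply the second bound and adjust $C$. ∎

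### A.2 Proof of Theorem 1(a)

**The layers.** They satisfy
$$0\le H_k\le(\pi_k(A)-\pi_{k-1}(A))_+,\qquad A\le\sum_kH_k\le1.$$
Hence $\sum_k2^{k/2}\|H_k\|\le\gamma$. As $A$ varies, $(H_1,\dots,H_k)$ takes at most $2^{2^{k+1}}$ values.

**The loss from trimming.** The matrix $\min(P_k,H_k)$ belongs to $\rho_k\mathcal D$ and is no farther from $H_k$ than $P_k$ is. Thus $0\le P_k\le H_k$ and $0\le\widehat A\le1$.

For $W\in\mathcal D$, the projection inequality gives $\langle H_k-P_k,\rho_kW-P_k\rangle\le0$. If $H_k\ne0$, it follows that
$$\langle H_k-P_k,W\rangle\le\|H_k\|^2/\rho_k=2^{k/2}\|H_k\|.$$
Summing over $k$ and using the definition of $\gamma$, for $W\in\mathcal W$,
$$n\lambda-\gamma\le\max_A\langle\widehat A,W\rangle\le n\lambda. \tag{3}$$
The right inequality holds for every $W\in\mathcal D$.

**The noise.** We have $\|P_k\|\le\|H_k\|$ and $\|P_k\|_{\rm op}\le\rho_k$. Apply Lemma 1 to each possible $P_k$, with $2^{k+2}x$ in place of $x$. The total failure probability is at most
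$$\sum_{k\ge1}2^{2^{k+1}}\exp(-2^{k+2}x)\le e^{-x}.$$
Outside this event, for all $A$ and $k$,
$$|\langle P_k,Z-W\rangle|\le Cx\,2^{k/2}\|H_k\|. \tag{4}$$
Summing (4) and using (3) proves the error bound.

**The choice of chain.** Choose a cover for which the expression in (2) is at most $2\omega$. A sufficiently fine finite subset containing zero has value at most $3\omega$.

The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) gives, for a finite Euclidean set $\mathcal A$, subsets $\mathcal A_k$ of size at most $2^{2^k}$ with
$$\max_A\sum_{k\ge1}2^{k/2}\operatorname{dist}(A,\mathcal A_k)\le C\,E\max_A\langle A,\Gamma\rangle.$$
We may take $\mathcal A_k=\mathcal A$ for large $k$. For $k\ge1$, let $\pi_k(A)$ be a nearest point of $\mathcal A_k$. The triangle inequality and the bound $\|\pi_1(A)\|\le C\omega$ give $\gamma\le C\omega$. ∎

### A.3 Proof of Proposition 1

(a) Put $\kappa=n\varepsilon^2$. Merge the $P_k$ with $2^k\le\kappa$ into one *low piece*. It takes at most $4^\kappa$ values and has operator norm at most $D$. Call the remaining $P_k$ *high pieces*.

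Fix a candidate whose three errors are at most $\varepsilon$. Write $a=\hat\ell-\ell$, $b=\hat g-g$, $\widehat V=\operatorname{diag}(\hat v_j)$ and $\Delta=\operatorname{diag}(v_j/\hat v_j-1)$. Then $|a|,|b|,\|\Delta\|\le C\sqrt\kappa$ and $\|\Delta\|_{\rm op}\le C$. Let $\widehat Z$ be the matrix of estimated products. For each piece $P$,
$$\langle P,\widehat Z-Z\rangle=\Big[\langle P\Delta,W\rangle+a^\top P\widehat V^{-1}b\Big]+\Big[\langle P\Delta,Z-W\rangle-a^\top P\widehat V^{-1}u-\tilde y^\top P\widehat V^{-1}b\Big].$$
Summed over pieces, the first bracket is at most $C\sqrt n\,|\hat v-v|+CD\kappa$ in absolute value.

For the second bracket, set $z=\kappa$ for the low piece and $z=2^k$ for a high piece. There are at most $e^{Cz}$ pairs of such a piece and a candidate. Both $u$ and $\tilde y$ are sub-Gaussian vectors. Lemma 1 and a union bound therefore bound all the second brackets by
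$$Cx\big(\sqrt z\,\|P\Delta\|+z\|P\|_{\rm op}\big),$$
except with probability $e^{-x}/2$. This is at most $CxD\kappa$ for the low piece and $Cx2^{k/2}\|H_k\|$ for a high piece. Combine these bounds with Theorem 1(a), applied with $x+1$.

(b) The only new term for $P_k$ is $\ell^\top P_kV^{-1}u$. It is sub-Gaussian with scale $C|P_k^\top\ell|\le C\sqrt D\|P_k\|$. The union bound leading to (4) applies with an extra factor $\sqrt D$. ∎

## B Proof of the Lower Bound

The proof has two steps. We first construct a distribution of patterns whose mean stays small under reweighting. We then show that every such distribution is undetectable after a logarithmic rescaling.

**Definition.** A probability distribution $\nu$ on $\mathcal D$ is *diffuse* if, for every $\Lambda\ge1$ and every probability distribution $\nu'$ with $d\nu'/d\nu\le\Lambda$,
$$\|E_{\nu'}W\|\le1+\sqrt{2\log\Lambda}.$$

### B.1 From Cover Width to a Diffuse Distribution

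The next argument compares distributions through convex functions, as in Strassen (1965). It is analogous to the duality between fractional covers and spread distributions used by Frankston et al. (2021).

**Lemma 2.** *There is a diffuse distribution on $\mathcal W_\mu=\{W\in\mathcal W:|W|_1=\mu\}$, where $\mu=\omega/4$.*

*Proof.* The cover $\{0\}$ shows that $\omega\le\max_{W\in\mathcal W}|W|_1$. By Assumption 2, $\mathcal W_\mu$ is therefore nonempty and compact.

Let $\mathcal F$ be the convex set of nonnegative, convex, Lipschitz, entrywise nondecreasing functions $F$ on zero-diagonal matrices with $EF(\Gamma)\le1$. We claim that
$$\min_{\mathcal W_\mu}F\le2\quad\text{for every }F\in\mathcal F. \tag{5}$$

Suppose instead that $F>2$ on $\mathcal W_\mu$. Fix $W\in\mathcal W$ with $|W|_1\ge\mu$, and consider the compact convex set
$$\mathcal C_W=\{W':0\le W'\le W,\ |W'|_1=\mu\}\subset\mathcal W_\mu.$$
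Let $W^*$ minimize $F$ on $\mathcal C_W$. By optimality, there is a subgradient $G$ of $F$ at $W^*$ such that
$$\langle G,W'\rangle\ge\beta:=\langle G,W^*\rangle\quad\text{for all }W'\in\mathcal C_W.$$
Since $F$ is nondecreasing, $G\ge0$. The subgradient inequality reads
$$\langle G,z\rangle\le\beta+F(z)-F(W^*).$$
Jensen's inequality gives $F(0)\le1$, so taking $z=0$ shows that $\beta\ge1$. Hence $G_W=G/\beta$ satisfies
$$\langle G_W,z\rangle\le1+F(z)\ \text{ for all }z,\qquad \langle G_W,W'\rangle\ge1\ \text{ for all }W'\in\mathcal C_W. \tag{6}$$

Form a cover from zero and the matrices $\min(\mu G_W,1)$. By the first part of (6), its Gaussian width before truncation is at most $2\mu$. Truncation is a contraction, so by the Sudakov–Fernique inequality it cannot increase the width.

The entries with $\mu G_W<1$ carry less than $\mu$ of the total weight of $W$. Otherwise some $W'\in\mathcal C_W$ would be supported on them, contradicting the second part of (6). Patterns with $|W|_1<\mu$ are handled by the zero matrix. The cover thus misses at most $\mu$, and $\omega\le3\mu<\omega$. This contradiction proves (5).

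The probability distributions on $\mathcal W_\mu$ form a compact convex set. By the minimax theorem and (5), one of them, $\nu$, satisfies $E_\nu F(W)\le2$ for all $F\in\mathcal F$.

Let $d\nu'/d\nu\le\Lambda$, and suppose $B=E_{\nu'}W\neq0$. Put $U=B/\|B\|\ge0$ and $z_0=\sqrt{2\log\Lambda}$. A positive multiple of $(\langle U,\cdot\rangle-z_0)_+$ belongs to $\mathcal F$, so
$$\|B\|\le z_0+\Lambda E_\nu(\langle U,W\rangle-z_0)_+\le z_0+2\Lambda E(\langle U,\Gamma\rangle-z_0)_+\le z_0+\frac{2\Lambda e^{-z_0^2/2}}{\sqrt{2\pi}}\le z_0+1.\qquad∎$$

### B.2 Diffuse Interference Cannot Be Detected

For $\|W\|_{\rm op}<1$, let $\mathbb P_W$ be the law of
$$t\sim N(0,I),\qquad y=Wt+e,\qquad e\sim N(0,I-WW^\top),$$
with $e$ independent of $t$. Assumption 1 holds, and $g=\ell=0$ and $v_i=1$ whatever $W$ is.

**Lemma 3.** *If $\nu$ is diffuse and $a=c/\log n$ for a sufficiently small absolute constant $c$, then the total variation distance between $E_\nu\mathbb P_{aW}$ and $\mathbb P_0$ is at most $0.1$.*

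*Proof.* **Step 1: Expansion.** Under $\mathbb P_{aW}$, both $t$ and $y$ have identity covariance, and their cross-covariance is $aW$. Let $W,W'$ be independent draws from $\nu$. Integrating the product of the two Gaussian likelihood ratios gives
$$1+\chi^2(E_\nu\mathbb P_{aW},\mathbb P_0)=E\det(I-a^2WW'^\top)^{-1}.$$

For a list $\tau=(\tau_1,\dots,\tau_k)$ of links $\tau_b=(i_b,j_b)$, let $M(\tau)=E_\nu\prod_bW_{\tau_b}$. Let $\overline M(\tau)$ be the average of $M$ over separate permutations of the row indices $(i_b)$ and the column indices $(j_b)$. We use the standard expansion
$$\det(I-zG)^{-1}=\sum_{k\ge0}\frac{z^k}{k!}\sum_{\sigma\in S_k}\sum_{i_1,\dots,i_k}\prod_bG_{i_bi_{\sigma(b)}},\qquad \|zG\|_{\rm op}<1.$$
All terms are nonnegative here, so
$$\chi^2=\sum_{k\ge1}a^{2k}T_k,\qquad T_k=\sum_\tau M(\tau)\overline M(\tau).$$
It suffices to prove that $T_k\le(C\log n)^{2k}$. We may assume $T_k\ge1$.

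**Step 2: An entropy identity.** Define a distribution on lists by $Q=M\overline M/T_k$. Its links are exchangeable. Averaging $Q$ over separate row and column permutations gives $\overline Q=\overline M^2/T_k$. On the support of $Q$ we have $T_k=M^2\overline Q/Q^2$. Taking expectations under $Q$, here and below,
$$\log T_k=E\log\frac{M(\tau)^2}{Q(\tau)}-\mathrm{KL}(Q\,\|\,\overline Q). \tag{7}$$
The entropy of $Q$ is at most $2k\log n$, and $T_k\ge1$. Hence (7) implies
$$E\log\{1/M(\tau)\}\le k\log n. \tag{8}$$

Let $q_b$ be the conditional law of $\tau_b$ given $\tau_{<b}$, with row and column marginals $q_b'$ and $q_b''$. Define
$$B_b=E_\nu\Big(W\prod_{b'<b}W_{\tau_{b'}}\Big)\Big/M(\tau_{<b}).$$
Then $Q(\tau)=\prod_bq_b(\tau_b)$ and $M(\tau)=\prod_bB_b(\tau_b)$.

The matrix $B_b$ is the mean of a reweighting of $\nu$, so it belongs to $\mathcal D$. Because the entries of $W$ lie in $[0,1]$, the density of this reweighting is at most $1/M(\tau_{<b})\le1/M(\tau)$. Diffuseness and (8) give
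$$\|B_b\|_{\rm op}\le1,\qquad E\|B_b\|\le1+\sqrt{2k\log n}. \tag{9}$$

**Step 3: A lower bound on the divergence in (7).** Put $J_b=k-b+1$ and
$$\psi_b(i,j)=1+\min\Big\{J_b,\ \frac{q_b(i,j)}{q_b'(i)q_b''(j)}\Big\},\qquad \Psi_b=\frac1{J_b^2}\sum_{b',b''\ge b}\psi_b(i_{b'},j_{b''}).$$
Read $0/0$ as zero, and set $\psi_b=1$ after histories of $Q$-probability zero.

Under $\overline Q$, given the two multisets of indices, rows and columns are drawn independently and without replacement. The conditional mean of $\psi_b(\tau_b)$, given these multisets and $\tau_{<b}$, is therefore $\Psi_b$. It follows that $\prod_b\psi_b(\tau_b)/\Psi_b$ has mean one under $\overline Q$. By Jensen's inequality,
$$\mathrm{KL}(Q\,\|\,\overline Q)\ge\sum_bE\log\psi_b(\tau_b)-\sum_bE\log\Psi_b. \tag{10}$$

We bound the last sum with the entropy telescoping argument of Montanari (2008) and Raghavendra and Tan (2012). For $b<k$, let $I_b$ be the mutual information between $\tau_b$ and $\tau_{b+1}$ given $\tau_{<b}$, and set $I_k=0$. By exchangeability,
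$$I_b=H(\tau_b\mid\tau_{<b})-H(\tau_{b+1}\mid\tau_{\le b}),$$
where $H$ denotes entropy. Thus $\sum_bI_b\le2\log n$.

We have $\psi_b\le2J_b$, and the mean of $\psi_b$ under $q_b'\otimes q_b''$ is at most 2. Given $\tau_{<b}$, the pair $(i_b,j_{b+1})$ has marginals $q_b'$ and $q_b''$. Its mutual information, averaged over $\tau_{<b}$, is at most $I_b$. Apply the inequality $E_P\xi\le\mathrm{KL}(P\|P')+\log E_{P'}e^\xi$ to $\xi=\psi_b/(2J_b)$, and use $e^\xi\le1+2\xi$ on $[0,1]$. For $b<k$, this gives
$$E\psi_b(i_b,j_{b+1})\le2J_bI_b+4.$$

The terms of $\Psi_b$ with $b'=b''$ contribute at most 2. By exchangeability, each of the other summands has the expectation just bounded. Hence $E\Psi_b\le6+2kI_b$, and by concavity,
$$\sum_bE\log\Psi_b\le k\log(6+4\log n). \tag{11}$$

**Step 4: Combining the bounds.** By (7), (10) and (11),
$$\log T_k\le2\sum_bE\log\frac{B_b(\tau_b)}{\sqrt{q_b(\tau_b)\psi_b(\tau_b)}}+k\log(6+4\log n).$$
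Wherever $q_b>0$, we have $\psi_b^{-1/2}\le J_b^{-1/2}+(q_b'q_b''/q_b)^{1/2}$. Given $\tau_{<b}$, the fraction in the last display therefore has mean at most
$$\frac1{\sqrt{J_b}}\sum_{ij}B_b(i,j)\sqrt{q_b(i,j)}+\sum_{ij}B_b(i,j)\sqrt{q_b'(i)q_b''(j)}\ \le\ \frac{\|B_b\|}{\sqrt{J_b}}+\|B_b\|_{\rm op}.$$
By (9), the expectation of the right side is at most $C\sqrt{k\log n/J_b}$. One more use of Jensen's inequality gives
$$T_k\le(6+4\log n)^k\,\frac{(Ck\log n)^k}{k!}\le(C\log n)^{2k}.$$
A small enough $c$ makes $\chi^2\le0.04$. Total variation is at most $\tfrac12\sqrt{\chi^2}$. ∎

### B.3 Proof of Theorem 1(b)

Apply Lemma 3 to the distribution from Lemma 2. Each $aW$ belongs to $\mathcal W$ and has $\lambda=a\omega/(4n)$. This proves the claim for normal treatments.

For coin flips, replace $t$ by $t'=\operatorname{sign}(t)$, which cannot increase total variation. With $\kappa_0=\sqrt{2/\pi}$,
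$$y=\kappa_0aWt'+e',\qquad e'=aW(t-\kappa_0t')+e.$$
Given $t'$, the entries of $t-\kappa_0t'$ are independent centered half-normal variables, up to sign. They are sub-Gaussian with variance proxy one, by Gaussian concentration for the absolute value. Thus $e'$ satisfies Assumption 1 with $K=1$, and $\kappa_0aW\in\mathcal W$.

Finally, thresholding any estimator halfway between the two values of $\lambda$ gives a test. The two error probabilities of that test sum to at least $0.9$, which yields the lower bound on $R(\mathcal W)$. ∎

## C Proof of Theorem 2

### C.1 Upper Bound

The admissible maps have a sup-norm $h$-net, consisting of admissible maps, with logarithmic size at most $Ch^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For each member $\phi'$ of the net, link $i\neq j$ when $\|\phi'(x_i)-\phi'(x_j)\|_\infty\le3h$.

These networks have degree at most $Cm$, and one of them contains the support of each $W\in\mathcal W_{s,h}$. Section 5.1 and the bound $\lambda\le1$ give
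$$R(\mathcal W_{s,h})\le C\min\{1,h^{(r-d/s)/2}\}.$$

### C.2 Lower Bound

Fix a noninteger $\sigma>\max(s,d/r)$. In particular, $\sigma>1$. We show that, with probability tending to one,
$$R(\mathcal W_{s,h})\ge c\,h^{(r-d/\sigma)/2}/\log^2n. \tag{12}$$
Since $h\le n^{-b}$ and $h^r=m/n$, letting $\sigma$ decrease to $\max(s,d/r)$ then proves the theorem.

**A random proximity.** Let $\eta$ be a smooth function supported in $[-1,1]^d$ and equal to one on $[-\frac12,\frac12]^d$. Let $\chi$ be a smooth function of the last coordinate, equal to zero when that coordinate is at most $1/3$ and to one when it is at least $2/3$. With independent vectors $\xi_{kz}$ uniform on $[-1,1]^r$, set
$$\zeta(x)=c_0\chi(x)\sum_{k\ge0}2^{-k\sigma}\sum_{z\in\mathbb Z^d}\xi_{kz}\eta(2^kx-z),\qquad\phi(x)=x_{1:r}+\zeta(x).$$

The derivatives of order $p$ of the $k$th level are $O(2^{k(p-\sigma)})$. Splitting the series where $2^{-k}$ is comparable to $|x-x'|$ shows that $\zeta$ has $\sigma$-Hölder norm at most $Cc_0$. Choose $c_0$ small enough that $\phi$ has $s$-Hölder norm at most $L$, $\|\zeta\|_\infty\le1/8$, and $\zeta$ is $\frac12$-Lipschitz. With the last $d-r$ coordinates fixed, the preimage of a ball of radius $h$ then has diameter at most $4h$. Its total volume is thus at most $Ch^r$.

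**A random pattern.** Call $j$ a *sender* if its last coordinate is at most $1/3$. Call $i$ a *receiver* if its last coordinate is at least $2/3$ and its first $r$ coordinates lie in $[\frac14,\frac34]$. Set $W_{ij}=1/(Lm)$ when $i$ is a receiver, $j$ is a sender and $\|\phi(x_i)-\phi(x_j)\|_\infty\le h$. Set the other entries to zero.

Apply Chernoff bounds to the $O(h^{-r})$ grid cubes of side $h$. Since $m/\log n\to\infty$, the following *good event* has joint probability tending to one:

- $\phi$ is admissible;
- there are at least $cn$ receivers;
- each receiver is linked to at least $cm$ senders.

On this event, $W\in\mathcal W_{s,h}$ and $|W|_1\ge cn$. With probability tending to one over the covariates, the good event has conditional probability at least $1/2$. Let $\nu$ be the law of $W$ given the covariates and the good event.

**The overlap.** We use a version of Berman's (1973) local nondeterminism argument. Let $\zeta'$ be an independent copy of $\zeta$, and let $N$ count the receivers with $\|\zeta(x_i)-\zeta'(x_i)\|_\infty\le2h$. When both draws are good, $\langle W,W'\rangle\le N/m$.

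Fix $\zeta'$ and distinct receiver locations $z_1,\dots,z_p$. Let $\delta_l$ be the sup-norm distance from $z_l$ to the earlier locations, with $\delta_1=1$. Some bump at a scale comparable to $\delta_l$ equals one at $z_l$ and vanishes at all earlier locations. Given the other coefficients, $\zeta(z_l)$ is uniform on a cube of side at least $c\delta_l^\sigma$. The probability that all $p$ locations are counted is therefore at most
$$\prod_{l=1}^p\min\{1,(Ch/\delta_l^\sigma)^r\}.$$

Because $r\sigma>d$, the $l$th factor integrates over $z_l$ to at most $Clh^{d/\sigma}$. Averaging over the covariates and both fields gives
$$E\binom Np\le(Cnh^{d/\sigma})^p.$$
Hence $E(1+z)^N\le2$ for $z=c/(nh^{d/\sigma})\le1$. With $a^2=ch^{r-d/\sigma}\le1$, it follows that $E\exp(a^2N/m)\le2$.

Now apply Markov's inequality over the covariates, and condition both draws on the good event. With probability tending to one,
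$$E_{\nu\otimes\nu}\exp(a^2\langle W,W'\rangle)\le8\log n.$$
If $d\nu'/d\nu\le\Lambda$, Jensen's inequality then gives
$$a^2\|E_{\nu'}W\|^2=E_{\nu'\otimes\nu'}\,a^2\langle W,W'\rangle\le\log(8\log n)+2\log\Lambda.$$

The law of $aW/\sqrt{\log(8\log n)}$ under $\nu$ is therefore diffuse. Lemma 3 and the testing argument of Appendix B.3 give (12). ∎
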